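# OPEN-LOOP SOLVABILITY OF INDEFINITE STOCHASTIC LQ CONTROL AND THE LIMITS OF RICCATI-TYPE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ait Rami, Moore, and Zhou asked for a Riccati-type equation whose solvability is equivalent to that of the finite-horizon indefinite stochastic linear quadratic (LQ) problem. We consider deterministic coefficients and solvability from every initial time and state. For almost every time-invariant system, the answer depends only on the numbers of controls and Brownian motions. If there are no more controls than Brownian motions, their generalized Riccati equation, with a square-integrable gain, is an exact criterion for all bounded weights. If there are more controls, the smooth time-varying weights that give a solvable problem form a complete coanalytic set. Then no system of Borel conditions on the weights and an unknown in a standard Borel space has equivalent solvability, even if continuous optimal controls are demanded. We also determine exactly which constant control coefficients make the generalized equation an exact criterion for all state coefficients, and which sets of times can be singular for a solvable problem.

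**Key words.** stochastic LQ control, indefinite costs, generalized Riccati equation, open-loop solvability, coanalytic set

**AMS subject classifications.** 93E20, 49N10, 03E15

## 1. Introduction.

This paper concerns the problem

$$
\begin{array}{ll}
\text{Minimize} & J(s,y;u)=E\Big\{\displaystyle\int_s^T (x'Qx+u'Ru)\,dt+x(T)'Hx(T)\Big\},\\[2mm]
\text{subject to} & dx=(Ax+Bu)\,dt+\displaystyle\sum_{j=1}^d (C_jx+D_ju)\,dW_j,\qquad x(s)=y,
\end{array}\tag{1.1}
$$

where $x\in\mathbf R^n$, $u\in\mathbf R^{n_u}$, and no sign condition is placed on the weights $Q,R,H$. We call it *solvable* if an optimal control exists for every initial pair $(s,y)$.

Chen, Li, and Zhou [5] showed that such problems can be meaningful for indefinite $R$. Ait Rami, Moore, and Zhou [1] then posed the problem of finding a Riccati-type equation whose solvability is equivalent to that of (1.1). They proposed the generalized Riccati equation (GRE), and asserted in [1, Theorem 5.3] that for continuous data it has a solution exactly when every initial pair has a continuous optimal control.

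That assertion has since been corrected. Sun and Yong [11] showed that a solution of the GRE with square-integrable gain, called a *regular* solution, characterizes closed-loop solvability. Sun, Li, and Yong [10] found a problem that has continuous optimal controls but no regular solution.

Several substitutes have followed. Solvability at a given initial pair can be tested by convergence of regularized optimal controls [10], and solvable problems admit feedback in a weak sense [13]. Zhang and Xu [15] use several layers of Riccati equations together with a terminal constraint on the state. Zhang, Yang, and Meng [14] add a measure to the GRE and represent the value function, whether or not it is attained. For stabilizable time-invariant problems on an infinite horizon, an algebraic Riccati equation is an exact criterion [12]. These results do not tell us whether the finite-horizon equation sought in [1] exists.

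The following example shows what stands in the way. Its details are a special case of section 4.

*Example* 1.1. Let $T=1$, $dx=u\,dt$, and $H=0$. Let $R=\varphi\ge0$ be smooth and vanish exactly on the Cantor set. Select a set $Z$ of gaps of the Cantor set. On each selected gap let $k$ vanish near the left endpoint and blow up at the right endpoint, and put $k=0$ elsewhere. One can arrange that $p=\varphi k$ and $Q=\varphi k^2-\dot p$ are smooth. Then $p$ solves the GRE, the value is $p(s)y^2$, and

$$J(s,y;u)=p(s)y^2+E\int_s^1\varphi\,(u+kx)^2dt .$$

An optimal state obeys $\dot x=-kx$, so it vanishes at the right endpoint of each selected gap. If there is a first selected gap after $s$, the state goes to zero there and stays at zero. If selected gaps decrease to $s$, no optimal state can start from $y\ne0$. Thus the problem is solvable exactly when $Z$ is well-ordered from left to right.

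A classical theorem says that well-orderedness cannot be expressed as the existence of a solution to Borel conditions. This rules out every equation of that form, including coupled systems, matrix inequalities, and equations with measures or integrability constraints. We use "Riccati-type equation" in this wide sense (Definition 2.2). Our results are as follows.

* If $n_u\le d$, then for almost every time-invariant system and all bounded weights, (1.1) is solvable exactly when the GRE has a regular solution. If $n_u>d$, then for almost every time-invariant system no Riccati-type equation characterizes solvability over smooth weights (Theorem 4.5).
* For constant $B,D_1,\dots,D_d$, the regular GRE is an exact criterion for all bounded $A,C_j$ and all bounded weights if and only if $(\xi'Bv)^2\le\kappa^2\sum_j(\xi'D_jv)^2$ for some $\kappa$ and all $\xi,v$. Otherwise some smooth $A$, with $C_j=0$, admits no Riccati-type characterization (Theorem 4.6).
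* The times near which the value of a solvable problem fails to be a regular solution form a closed well-ordered subset of $(0,T]$. Every such set occurs with smooth weights (Theorem 5.1).

The negative results use time-varying weights and the presence of all initial times. They do not exclude criteria that themselves impose a condition at each of the uncountably many initial times, as those of [10, 13] do.

Encoding well-orderings into analytic objects is a standard method [6]. The closest use of it known to us is by Andretta and Marcone [2], who proved that global solvability of nonlinear differential equations from all initial data is complete coanalytic in dimension at least two. In (1.1) the state equation is linear and always uniquely solvable, and the complexity comes from attainment of the infimum.

Section 2 contains definitions and preliminary lemmas. Section 3 proves the positive results and section 4 the negative ones. Singular times are treated in section 5. Section 6 gives two examples, and section 7 concludes.

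## 2. Problem formulation and preliminaries.

### 2.1. Notation.

We write $M'$, $M^\dagger$, and $|M|$ for the transpose, Moore–Penrose pseudoinverse, and Frobenius norm of $M$. The standard basis vectors are $e_i$. Sums over $j$ run from $1$ to $d$, and $C=(C_1,\dots,C_d)$, $D=(D_1,\dots,D_d)$. Smooth means $C^\infty$. The letter $c$ denotes a positive constant that may change from line to line.

### 2.2. Problem formulation.

Fix $T>0$ and $n,n_u,d\ge1$. Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$, and let $U_{ad}=L^2_{\mathcal F}(0,T;\mathbf R^{n_u})$. The *system* $(A,B,C,D)$ and the symmetric *weights* $w=(Q,R,H)$ are always deterministic, measurable, and bounded. Put $V(s,y)=\inf_{u\in U_{ad}}J(s,y;u)$.

**Definition 2.1.** *Problem* (1.1) *is* solvable *if the infimum is attained for every $(s,y)\in[0,T)\times\mathbf R^n$. It is* continuously solvable *if it is always attained by a control with continuous paths on $[s,T]$.*

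For symmetric $P$ write

$$F=PA+A'P+\sum_jC_j'PC_j+Q,\qquad L=B'P+\sum_jD_j'PC_j,\qquad N=R+\sum_jD_j'PD_j .$$

The GRE asks for an absolutely continuous $P$ such that

$$
\dot P+F-L'N^\dagger L=0,\quad NN^\dagger L=L,\quad N\ge0\quad\text{a.e.},\qquad P(T)=H. \tag{2.1}
$$

A solution is *regular* if $N^\dagger L\in L^2$.

### 2.3. Riccati-type equations.

Fix a system. Let $\mathcal W$ be the Polish space of weights with $Q,R$ smooth on $[0,T]$, in the $C^\infty$ topology. Let $\mathcal W_c\subset\mathcal W_o\subset\mathcal W$ be the sets of weights for which (1.1) is continuously solvable and solvable, respectively.

**Definition 2.2.** *A* Riccati-type equation *consists of a standard Borel space $\mathcal Y$ of unknowns and a Borel set $\mathcal B\subset\mathcal W\times\mathcal Y$. The set of weights for which it has a solution is*

$$\operatorname{Sol}(\mathcal B)=\{w\in\mathcal W:(w,Y)\in\mathcal B\text{ for some }Y\in\mathcal Y\}.$$

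The GRE, with or without regularity, is an example with $\mathcal Y=W^{1,1}$. Apart from $P(T)=H$, each of its conditions says that the integral of a nonnegative Borel function of $(t,Q(t),R(t),P(t),\dot P(t))$ is zero or finite. Such an integral is a Borel function of $(w,P)$. The equation of [5] and the matrix inequality [1, (5.3)] are also examples. The definition permits countably many unknown functions and measures, subject to countably many Borel conditions. The equation may depend arbitrarily on the system.

**Definition 2.3.** *A system is* tame *if, for all bounded weights,* (1.1) *is solvable exactly when* (2.1) *has a regular solution. It is* wild *if $\mathcal W_o$ is complete coanalytic and no Riccati-type equation satisfies*

$$\mathcal W_c\subset\operatorname{Sol}(\mathcal B)\subset\mathcal W_o .$$

For a wild system, therefore, an equation that is necessary for continuous solvability cannot even be sufficient for solvability.

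Recall that a subset of a Polish space is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic. Thus $\operatorname{Sol}(\mathcal B)$ is analytic. Continuous preimages of analytic sets are analytic. A coanalytic set is *complete* if every coanalytic subset of $\mathbf N^{\mathbf N}$ is a continuous preimage of it. Such a set is not analytic, and in particular not Borel [6].

### 2.4. Auxiliary lemmas.

We use the standard fact that, for deterministic $\Theta\in L^2$ and $v\in U_{ad}$, the state equation with $u=\Theta x+v$ has a unique solution, and

$$E\sup_t|x(t)|^2\le c\Big(|y|^2+E\int_s^T|v|^2dt\Big).\tag{2.2}$$

In particular, $u$ is admissible.

**Lemma 2.4** (cf. [1, 11]). *Let $P$ be symmetric and absolutely continuous, with $P(T)=H$. Put $\Gamma(t,x,u)=x'(\dot P+F)x+2u'Lx+u'Nu$. Then*

$$J(s,y;u)=y'P(s)y+E\int_s^T\Gamma(t,x(t),u(t))\,dt.\tag{2.3}$$

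*The function $P$ solves* (2.1) *if and only if, for a.e. $t$, $\min_u\Gamma(t,x,u)=0$ for all $x$. If $P$ is a regular solution, then* (1.1) *is solvable and $V(s,y)=y'P(s)y$.*

*Proof.* Identity (2.3) follows from Itô's formula. The function $2u'l+u'Nu$ is bounded below exactly when $N\ge0$ and $NN^\dagger l=l$, and its minimum is then $-l'N^\dagger l$. This proves the second claim. For a regular solution, the feedback $u=-N^\dagger Lx$ is admissible and makes $\Gamma$ vanish. □

Give the set $2^{\mathbb Q}$ of subsets of the rationals the product topology, and let WO consist of the well-ordered subsets.

**Lemma 2.5** (classical). *The set* WO *is complete coanalytic. The order types of the members of any analytic subset of* WO *are bounded by a countable ordinal.*

For the first statement, use completeness of the set of well-founded trees [6, Theorem 27.1] and embed the Kleene–Brouwer order [6, Proposition 2.12] into $\mathbb Q$. The second is the boundedness theorem [6, section 31.A].

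**Lemma 2.6.** *For every system, $\mathcal W_o$ is coanalytic.*

*Proof.* Let $u_1=0,u_2,\dots$ be dense in $U_{ad}$. We claim that the infimum at $(w,s,y)$ is attained if and only if, for some integer $r\ge1$,

$$\inf_{l:\ \|u_l\|<r}J(s,y;u_l)=\inf_lJ(s,y;u_l).$$

Necessity follows from continuity in $u$. Conversely, the left side is finite, so the quadratic functional $J(s,y;\cdot)$ is bounded below and hence convex. It attains its minimum on the weakly compact ball of radius $r$, and that minimum is global.

Each $J(s,y;u_l)$ is continuous in $(w,s,y)$, so attainment is a Borel property of $(w,s,y)$. The complement of $\mathcal W_o$ is the projection of the set where it fails. □

## 3. Necessity of the GRE.

A *matrix pair from time $s$* is a pair of processes $(\Phi,\Psi)$ whose $i$th columns are the state and an admissible control for the initial pair $(s,e_i)$, $i=1,\dots,n$. Its second moment $X=E\Phi\Phi'$ is absolutely continuous, with $X(s)=I$.

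### 3.1. From optimal controls to a regular solution.

Second moments are also used in [1, section 4], where the passage from (4.15) to (4.16) cancels $X$ and so needs it to be nonsingular. We first show that nonsingularity suffices even for open-loop controls. The proof uses the familiar device of regressing the control on the state.

**Proposition 3.1.** *Suppose that a matrix pair from time $s$ has optimal columns and that $X>0$ on $[s,T]$. Then the GRE has a regular solution on $[s,T]$.*

*Proof.* Put $\Theta=E[\Psi\Phi']X^{-1}$ and $\Delta=\Psi-\Theta\Phi$. Then $E\Delta\Phi'=0$, so $\Theta X\Theta'\le E\Psi\Psi'$. Since $X$ is uniformly positive, $\Theta\in L^2$. Let $P$ solve the linear equation

$$\dot P+F+\Theta'L+L'\Theta+\Theta'N\Theta=0,\qquad P(T)=H,\tag{3.1}$$

which has integrable coefficients, and put $M=L+N\Theta$. For $u=\Theta x+v$, identity (2.3) becomes

$$J(s,y;u)=y'P(s)y+E\int_s^T(2v'Mx+v'Nv)\,dt.\tag{3.2}$$

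We first show that $N\ge0$. Since $J(s,e_1;\cdot)$ is bounded below, its quadratic part $J(s,0;\cdot)$ is nonnegative. Take $y=0$ and $v=v_0\mathbf 1_{[t,t+\tau]}$ with $v_0$ constant. By (2.2) and (3.2),

$$0\le\int_t^{t+\tau}v_0'Nv_0\,dr+c\sqrt\tau\int_t^{t+\tau}|M|\,dr .$$

Dividing by $\tau$ and letting $\tau\downarrow0$ gives $N(t)\ge0$ at every Lebesgue point of $N$ and $|M|$.

Now sum (3.2) over the optimal columns. The cross term vanishes because $E\Delta\Phi'=0$, so

$$\sum_iV(s,e_i)=\operatorname{Tr}P(s)+E\int_s^T\operatorname{Tr}(\Delta'N\Delta)\,dt\ge\operatorname{Tr}P(s).$$

Taking $v=0$ shows that $V(s,e_i)\le e_i'P(s)e_i$. Hence $v=0$ is optimal for every $e_i$.

Let $\Phi_0$ be the state matrix under $u=\Theta x$. The first variation of (3.2) at $v=0$ gives $M\Phi_0=0$ a.e. The matrix $E\Phi_0$ is the fundamental matrix of $A+B\Theta$ and is invertible. Thus $M=0$, that is, $L=-N\Theta$. Consequently $NN^\dagger L=L$, equation (3.1) reduces to (2.1), and $N^\dagger L=-N^\dagger N\Theta\in L^2$. □

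By Lemma 2.4 and Proposition 3.1, *a system is tame if every matrix pair from time $0$ has $X>0$ on $[0,T]$*. This condition does not involve the weights. We verify it with a form of the usual uniqueness estimate for backward stochastic equations.

**Lemma 3.2.** *For a matrix pair and a.e. $t$, the following holds. If $\xi\in\mathbf R^n$ and $g\in\mathbf R^d$ satisfy $B'\xi=\sum_jg_jD_j'\xi$, then, with $A_g=A-\sum_jg_jC_j$,*

$$\xi'\dot X\xi\ge2\xi'A_gX\xi-|g|^2\,\xi'X\xi .$$

*Proof.* Let $z_j=(C_j\Phi+D_j\Psi)'\xi$. Then $\xi'(A\Phi+B\Psi)=\xi'A_g\Phi+\sum_jg_jz_j'$. By Itô's formula,

$$\xi'\dot X\xi=2\xi'A_gX\xi+\sum_jE\big(2g_jz_j'\Phi'\xi+|z_j|^2\big).$$

The $j$th summand is at least $-g_j^2E|\Phi'\xi|^2$. □

### 3.2. A condition on the control coefficients.

**Theorem 3.3.** *Suppose that, for some $\kappa\in L^2(0,T)$ and a.e. $t$,*

$$(\xi'Bv)^2\le\kappa^2\sum_j(\xi'D_jv)^2\qquad\forall\,\xi\in\mathbf R^n,\ v\in\mathbf R^{n_u}.\tag{3.3}$$

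*Then the system is tame.*

*Proof.* For fixed $t$ and $\xi$, (3.3) says that $(\xi'D_jv)_j\mapsto\xi'Bv$ is a well-defined linear functional of norm at most $|\kappa|$. Hence $B'\xi=\sum_jg_jD_j'\xi$ for some $g$ with $|g|\le|\kappa|$.

Take a matrix pair from time $0$. The least eigenvalue $\lambda$ of $X$ is absolutely continuous. Let $t$ be an interior point at which $X$ and $\lambda$ are differentiable, and let $\xi$ be a unit eigenvector for $\lambda(t)$. The function $\xi'X\xi-\lambda$ is nonnegative and vanishes at $t$, so $\dot\lambda(t)=\xi'\dot X(t)\xi$. Since $X(t)\xi=\lambda(t)\xi$, Lemma 3.2 gives

$$\dot\lambda\ge(2\xi'A_g\xi-\kappa^2)\lambda\ge-c(1+\kappa^2)\lambda\quad\text{a.e.}$$

Therefore $\lambda>0$ on $[0,T]$. □

If $\xi'x$ is read as a wealth process, $g$ is a market price of risk. Thus (3.3) is a no-arbitrage condition that is uniform over linear functionals of the state.

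### 3.3. Time-invariant systems with $n_u\le d$.

In this subsection the system is time-invariant. Call $\xi$ *good* if $D_1'\xi,\dots,D_d'\xi$ span $\mathbf R^{n_u}$. Call a subspace $\Xi\subset\mathbf R^n$ *diffusion-invariant* if

$$\xi_1,\dots,\xi_d\in\Xi,\quad\sum_jD_j'\xi_j=0\quad\Longrightarrow\quad\sum_jC_j'\xi_j\in\Xi .$$

The next lemma is in the spirit of Peng's observation [9] that exact terminal constraints impose algebraic conditions on the diffusion.

**Lemma 3.4.** *For every matrix pair from time $0$ and every $h\in(0,T]$, the subspace $\ker X(h)$ is diffusion-invariant.*

*Proof.* Let $\xi_j\in\ker X(h)$ satisfy $\sum_jD_j'\xi_j=0$, and put $\zeta=\sum_jC_j'\xi_j$. For any column $(x,u)$ we have $\xi_j'x(h)=0$ a.s. Put $t=h-\tau$ and $\widetilde W_j=W_j-W_j(t)$.

Apply Itô's formula on $[t,h]$ to $\sum_j\widetilde W_j\,\xi_j'x$, which vanishes at both endpoints. The stochastic integrals are martingales by the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities. The terms $\xi_j'D_ju$ in the covariation sum to zero. Hence

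$$E\Big[\int_t^h\zeta'x\,dr\,\Big|\,\mathcal F_t\Big]=-E\Big[\int_t^h\sum_j\widetilde W_j\,\xi_j'(Ax+Bu)\,dr\,\Big|\,\mathcal F_t\Big].$$

The right side has $L^1$ norm at most $c\tau\big(E\int_t^h|Ax+Bu|^2dr\big)^{1/2}=o(\tau)$. By mean-square continuity, the left side equals $\tau\zeta'x(t)+o(\tau)$ in $L^1$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\zeta'x(h)=0$. This holds for each column, so $\zeta\in\ker X(h)$. □

**Theorem 3.5.** *A time-invariant system is tame if every nonzero diffusion-invariant subspace contains a good vector. If $n_u\le d$, this condition holds for Lebesgue almost every $(C,D)$.*

*Proof.* Suppose that $X$ first becomes singular at time $h>0$. By Lemma 3.4, $\ker X(h)$ contains a good vector $\xi_0$. Near $\xi_0$ the matrix $G(\xi)=[D_1'\xi\ \cdots\ D_d'\xi]$ has full row rank. Thus $g(\xi)=G'(GG')^{-1}B'\xi$ is smooth and satisfies $B'\xi=\sum_jg_j(\xi)D_j'\xi$.

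Solve $\dot\xi=-A_{g(\xi)}'\xi$ with $\xi(h)=\xi_0$ on a short interval $[h-\tau,h]$. By Lemma 3.2, $f=\xi'X\xi$ satisfies $\dot f\ge-|g(\xi)|^2f$. This contradicts $f(h-\tau)>0=f(h)$ and proves the first assertion.

Now let $n_u\le d$. For almost every $D$ the vector $e_1$ is good. Fix such a $D$. Then $\mathbf R^n$ contains a good vector, so only dimensions $1\le\ell<n$ need attention. The $\ell$-dimensional subspaces with no good vector form a proper algebraic subset $\mathcal G_\ell$ of the Grassmannian. Hence $\dim\mathcal G_\ell<\ell(n-\ell)$.

For $\Xi\in\mathcal G_\ell$, let $r$ be the rank of the map $(\xi_j)\mapsto\sum_jD_j'\xi_j$ on $\Xi^d$. Its kernel has dimension $d\ell-r\ge\ell$, because:

* if $d=1$, then $n_u=1$ and $r=0$;
* if $\ell=1$, then $r\le n_u-1\le d-1$;
* if $d,\ell\ge2$, then $r\le d\le(d-1)\ell$.

As $C$ varies, $(\xi_j)\mapsto\sum_jC_j'\xi_j$ runs over all linear maps $\mathbf R^{nd}\to\mathbf R^n$. Requiring it to send this kernel into $\Xi$ imposes $(d\ell-r)(n-\ell)\ge\ell(n-\ell)$ independent linear conditions on $C$.

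The semialgebraic set of pairs $(\Xi,C)$ with $\Xi\in\mathcal G_\ell$ diffusion-invariant therefore has dimension less than $dn^2$. So does its projection onto $C$ (see [3] for semialgebraic dimension), and that projection is a null set. The set of all exceptional $(C,D)$ is semialgebraic, so Fubini's theorem finishes the proof. □

For $d=n_u=1$, the hypothesis says that no nonzero $C'$-invariant subspace lies in $\ker D'$. This is Kalman controllability of $(C,D)$.

## 4. Nonexistence of an equivalent equation.

### 4.1. A family of scalar functions.

Let $0<T_0\le T$, and let $O\subset(0,T_0)$ be open, with components $I_i=(a_i,b_i)$, which we call *gaps*. Choose a smooth $\rho$ on $[0,T]$ with

$$0\le\rho\le1,\qquad|\dot\rho|\le1,\qquad\{\rho>0\}=O.$$

A rapidly convergent sum of bump functions will do. On $I_i$ we have $\rho(t)\le\min(t-a_i,\,b_i-t)$.

Fix a smooth $\chi:\mathbf R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Given an integer $m\ge0$, define

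$$\varphi=e^{-1/\rho}\ \text{ on }O,\qquad k_i(t)=\frac{m+2}{\rho(t)}\,\chi\Big(\frac{t-a_i}{b_i-a_i}\Big)\ \text{ on }I_i,$$

and extend these functions by zero. For a set $Z$ of indices, put

$$k=\sum_{i\in Z}k_i,\qquad p=\varphi k,\qquad q=\varphi k^2-\dot p .$$

**Lemma 4.1.** *The functions $\varphi,p,q$ are smooth on $[0,T]$ and vanish off $O$. The map $Z\mapsto(p,q)$ is continuous from the product topology to the $C^\infty$ topology.*

*Proof.* On $I_i$ we have $(b_i-a_i)^{-1}\le1/\rho$. Hence each derivative of $\varphi k^l$, $l=0,1,2$, is bounded on $O$ by a constant times $e^{-1/\rho}$ times a power of $1/\rho$. It is therefore at most $c\rho^2$ in absolute value, with $c$ independent of $i$ and $Z$.

A function bounded in absolute value by $c\rho^2$ has derivative zero at every point outside $O$. Induction on the order of the derivative gives smoothness, with all derivatives vanishing off $O$.

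Changing the membership of $i$ in $Z$ alters a given derivative only on $I_i$, and by at most $c(b_i-a_i)^2$. Only finitely many gaps exceed any given positive length, so continuity follows. □

### 4.2. The weights.

We make the following assumption on the system, relative to $T_0$, $O$, and $\rho$.

*Assumption* **(H)**. The system has smooth coefficients. There are a nowhere vanishing solution $\xi$ of $\dot\xi+A'\xi=0$, continuous functions $K:[0,T]\to\mathbf R^{n_u\times n}$ and $\nu:O\to\mathbf R^{n_u}$, and an integer $m\ge0$ such that

$$\xi'BK=0,\quad\xi'(C_j+D_jK)=0\ \text{ on }[0,T_0];\qquad\xi'B\nu=1,\quad|\nu|\le c\rho^{-m}\ \text{ on }O.$$

Moreover, with $\sigma_j=\xi'D_j\nu$, one of the following holds:

(a) $\sigma_j=0$ on $O$ for all $j$;

(b) $C=0$, and $|\sigma_j|\le c\rho$ on $O$ for all $j$.

Put $\theta=0$ in case (a) and $\theta=1$ in case (b). Using this $m$ in section 4.1, define the weights $w_Z$ by

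$$Q=q\,\xi\xi',\qquad R=\varphi B'\xi\xi'B-\theta p\sum_jD_j'\xi\xi'D_j,\qquad H=0.\tag{4.1}$$

**Theorem 4.2.** *Assume* (H). *For every $Z$, the smooth function $P=p\,\xi\xi'$ solves the GRE with weights $w_Z$, and $V(s,y)=y'P(s)y$. If $\{b_i:i\in Z\}$ is well-ordered, the problem is continuously solvable. Otherwise it is not solvable.*

*Proof. Step* 1*: completion of squares.* We have $P(T)=0$ and $\dot P+PA+A'P=\dot p\,\xi\xi'$. Substituting (4.1) gives

$$\Gamma=\varphi\,(\xi'Bu+k\xi'x)^2+(1-\theta)\,p\sum_j\big(\xi'(C_jx+D_ju)\big)^2\ge0.\tag{4.2}$$

Off $O$ this vanishes identically. On $O$ it vanishes at $u=Kx-k\nu\xi'x$. By Lemma 2.4, $P$ solves the GRE and $J(s,y;u)\ge y'P(s)y$.

*Step* 2*: a control associated with one gap.* Fix $(s,y)$ and $i\in Z$ with $b_i>s$. The functions $k_i\sigma_j$, extended by zero, are bounded. Let $\mathcal E$ be the stochastic exponential of $-\sum_j\int_s^\cdot k_i\sigma_j\,dW_j$. It is continuous, and $E\sup_t\mathcal E(t)^2<\infty$. Define

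$$\zeta(t)=\xi(s)'y\,\exp\Big(-\int_s^tk_i\,dr\Big)\mathcal E(t)\quad(s\le t<b_i),\qquad\zeta(t)=0\quad(t\ge b_i).$$

On the last third of $I_i$ we have $k_i\ge-(m+2)\dot\rho/\rho$. Thus $|\zeta|\le c\rho^{m+2}\mathcal E$ as $t\uparrow b_i$.

Let $v=-k_i\nu\zeta$ on $I_i\cap[s,T]$ and $v=0$ elsewhere. It vanishes on the first third of $I_i$, and $|v|\le c\rho\,\mathcal E$ near $b_i$. Hence $v$ is admissible and has continuous paths on $[s,T]$. Moreover,

$$d\zeta=\xi'Bv\,dt+\sum_j\xi'D_jv\,dW_j$$

on $[s,b_i)$, and by continuity on all of $[s,T]$.

Use the continuous control $u^i=Kx+v$. By (H), the process $\xi'x$ has the same initial value and differential as $\zeta$ on $[s,T_0]$, so the two agree there. It follows that (4.2) vanishes on $I_i$ and after $b_i$. Before $a_i$ it equals $\varphi k^2(\xi(s)'y)^2$. Therefore

$$J(s,y;u^i)-y'P(s)y=(\xi(s)'y)^2\int_s^{\max(s,a_i)}\varphi k^2\,dt.\tag{4.3}$$

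*Step* 3*: the value and its attainment.* Consider the gaps $I_i$ with $i\in Z$ and $b_i>s$. If there are none, then $k=0$ on $[s,T]$, and the continuous control $u=Kx$ makes (4.2) vanish. If there is a leftmost one, (4.3) vanishes for that gap. One of these two cases occurs for every $s$ when $\{b_i:i\in Z\}$ is well-ordered, which proves continuous solvability.

In the remaining case, let $s^*\ge s$ be the infimum of the right endpoints of these gaps. Then $k=0$ on $[s,s^*]$, and a sequence of these gaps has $a_i\downarrow s^*$. Since $\varphi k^2$ is bounded, (4.3) tends to zero along that sequence. Thus $V(s,y)=y'P(s)y$ in every case.

*Step* 4*: nonattainment.* Suppose that $b_{i_1}>b_{i_2}>\cdots$ with all $i_l\in Z$, and let $s$ be the limit. Suppose that $u$ is optimal for $(s,\xi(s))$. By Step 3 and (4.2), $\xi'Bu=-k\xi'x$ a.e. on $O\cap[s,T]$. Since $u\in U_{ad}$,

$$\int_s^Tk^2\,E(\xi'x)^2\,dt<\infty .$$

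Just to the left of $b_{i_l}$ we have $k(t)\ge2/(b_{i_l}-t)$. The continuous function $E(\xi'x)^2$ must therefore vanish at each $b_{i_l}$, and hence at $s$. But its value at $s$ is $|\xi(s)|^4>0$. □

**Corollary 4.3.** *Let $O$ be the complement in $[0,T_0]$ of the middle-thirds Cantor set scaled to that interval. If* (H) *holds, then the system is wild.*

*Proof.* The gaps form a countable dense linear order without endpoints, so we may index them increasingly by $\mathbb Q$. By Lemma 4.1, the map $Z\mapsto w_Z$ is continuous from $2^{\mathbb Q}$ to $\mathcal W$. By Theorem 4.2, the preimage of every set between $\mathcal W_c$ and $\mathcal W_o$ is WO. By Lemma 2.5, no such set is analytic. Together with Lemma 2.6, this also shows that $\mathcal W_o$ is complete coanalytic. □

### 4.3. Main results.

From here to the end of the section, $O$ is as in Corollary 4.3.

**Proposition 4.4.** *A time-invariant system is wild in each of the following cases:*

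(i) *$B'\xi_0,D_1'\xi_0,\dots,D_d'\xi_0$ are linearly independent for some $\xi_0$;*

(ii) *$C=D=0$ and $B\ne0$.*

*Proof.* (i) Put $\xi(t)=e^{-A't}\xi_0$. On a short interval $[0,T_0]$, the matrix with rows $\xi'B,\xi'D_1,\dots,\xi'D_d$ has full row rank, and thus a continuous right inverse. Applying that inverse solves the equations for $K$ and $\nu$ in (H), case (a), with $m=0$. Extend $K$ as a constant beyond $T_0$.

(ii) Choose $\xi_0$ with $B'\xi_0\ne0$ and define $\xi$ as before. Take $T_0$ small, $K=0$, $m=0$, and $\nu=B'\xi/|B'\xi|^2$. Again (H) holds in case (a).

In both cases Corollary 4.3 applies. □

**Theorem 4.5.** *Fix $n,n_u,d\ge1$. Lebesgue almost every time-invariant system is tame if $n_u\le d$ and wild if $n_u>d$.*

*Proof.* The first case is Theorem 3.5. If $n_u\ge d+1$, then $B'e_1,D_1'e_1,\dots,D_d'e_1$ are independent for almost every $(B,D)$, and Proposition 4.4 applies. □

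The next theorem has no exceptional set. It shows that (3.3) cannot be weakened as a condition on constant control coefficients.

**Theorem 4.6.** *Let $B$ and $D$ be constant.*

(i) *If* (3.3) *holds for some constant $\kappa$, then $(A,B,C,D)$ is tame for all bounded $A(\cdot)$ and $C(\cdot)$.*

(ii) *Otherwise $(A,B,0,D)$ is wild for some smooth $A(\cdot)$.*

*For $d=1$, case* (i) *occurs exactly when $B$ is a scalar multiple of $D$, and in case* (ii) *one may take $A=0$.*

*Proof.* Part (i) is Theorem 3.3. For (ii), consider the set of triples $(\gamma,\mu,\varepsilon)\in\mathbf R^n\times\mathbf R^{n_u}\times\mathbf R$ with

$$|\gamma|=|\mu|=1,\qquad\sum_j(\gamma'D_j\mu)^2<\varepsilon^2(\gamma'B\mu)^2.\tag{4.4}$$

Since (3.3) fails for every $\kappa$, compactness gives a point with $\varepsilon=0$ in its closure.

We use the curve selection lemma [8, Lemma 3.1]: if a set is defined by polynomial equations and finitely many strict polynomial inequalities, then each point of its closure is the initial point of a real analytic arc that otherwise lies in the set. After rescaling, we obtain real analytic $\gamma(r),\mu(r),\varepsilon(r)$ on $[0,1]$ with $\varepsilon(0)=0$ that satisfy (4.4) for $r>0$.

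The real analytic function $\beta=\gamma'B\mu$ has no zero in $(0,1]$. Hence $|\beta(r)|\ge r^m/c$ for some integer $m\ge0$. Also $|\varepsilon(r)|\le cr$. Take $T_0=T$ and

$$\xi=\gamma\circ\rho,\qquad A=-\xi\dot\xi',\qquad K=0,\qquad\nu=\frac{\mu\circ\rho}{\beta\circ\rho}.$$

Since $|\xi|=1$, we have $A'\xi=-\dot\xi$. On $O$ we have $\xi'B\nu=1$ and $|\nu|\le c\rho^{-m}$, while (4.4) gives $|\sigma_j|\le c\rho$. Thus (H) holds in case (b), and the system is wild.

Finally let $d=1$. Suppose that $B'\xi\in\mathbf R D'\xi$ for all $\xi$. Then $D'\xi\mapsto B'\xi$ is a well-defined linear map on the range of $D'$, and every nonzero vector is an eigenvector. It is therefore scalar, so $B$ is a multiple of $D$ and (3.3) holds. Otherwise there are constant $\xi,\nu$ with $\xi'B\nu=1$ and $\xi'D\nu=0$. Then (3.3) fails, and (H) holds in case (a) with $A=0$, $C=0$, and $K=0$. □

*Remark* 4.7. The interior of the set of $(B,D)$ in case (i) consists of the pairs for which the bilinear map $(\xi,v)\mapsto(\xi'D_jv)_j$ is nonzero whenever $\xi,v\ne0$. Indeed, this property is open and implies (3.3) by compactness. If it fails, a small change of $B$ violates (3.3). When $n=n_u=d$, such a map is the multiplication of a real division algebra. By the theorem of Bott, Milnor, and Kervaire [4, 7], the interior is then nonempty exactly for $d=1,2,4,8$.

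## 5. Singular times.

For a solvable problem, linear combinations of optimal pairs with the same initial time are optimal, because the cost is convex in the control and its first-order condition is linear. Hence $V(s,y)=y'\bar P(s)y$ for a symmetric $\bar P$, with $\bar P(T)=H$.

Call $t\in[0,T]$ *regular* if, on a neighborhood of $t$ in $[0,T]$, the function $\bar P$ is absolutely continuous, satisfies the a.e. conditions in (2.1), and has $N^\dagger L\in L^2$. The remaining times form a closed set $\Sigma$, the *singular set*. The counterexample in [10] has a singularity at the terminal time. The following theorem describes all possibilities.

**Theorem 5.1.** *For every solvable problem, $\Sigma$ is a closed well-ordered subset of $(0,T]$. Conversely, every such set is the singular set of a continuously solvable problem for the scalar system $dx=u\,dt$ with smooth weights.*

*Proof.* We use the principle of optimality: for $t<T$, the problem with horizon $t$ and terminal weight $\bar P(t)$ has value function $V$, and restrictions of optimal controls are optimal for it. To see this, freeze the Brownian path up to time $t$. Since the coefficients are deterministic, the conditional remaining cost of any control is at least $V(t,x(t))$. The same freezing shows that optimal controls for $(t,e_i)$ can be chosen independent of $\mathcal F_t$. Their linear combination with coefficients $x_i(t)$ is admissible and attains this bound.

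Fix $s<T$ and take a matrix pair from time $s$ with optimal columns. Since $X(s)=I$, we have $X>0$ on $[s,t]$ for some $t\in(s,T)$. Proposition 3.1 and Lemma 2.4, applied with horizon $t$, show that $\bar P$ is a regular solution on $[s,t]$. Thus $0\notin\Sigma$, and each $s<T$ has an interval $(s,t)$ disjoint from $\Sigma$. Hence $\Sigma$ contains no strictly decreasing sequence.

Conversely, let $S\subset(0,T]$ be closed and well-ordered. Apply Theorem 4.2 with

$$T_0=T,\quad O=(0,T)\setminus S,\quad Z=\{i:b_i\in S\},\quad\xi=\nu=1,\quad K=0,\quad m=0.$$

The problem is continuously solvable, $\bar P=p$ solves the GRE, and $N^\dagger L=k$. The function $k$ is bounded near each point of $[0,T]\setminus S$. It is not square integrable near any $b_i$ with $i\in Z$. These $b_i$ are the least element and the successor elements of $S$, so they are dense in $S$. Therefore $\Sigma=S$. □

Each equation that is sufficient for solvability already misses the examples of section 4 beyond some countable length.

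**Theorem 5.2.** *Assume the hypotheses of Corollary* 4.3, *and let a Riccati-type equation satisfy $\operatorname{Sol}(\mathcal B)\subset\mathcal W_o$. Then there is a countable ordinal $\alpha$ such that the equation has no solution for any of the continuously solvable weights $w_Z$ with $Z$ well-ordered of type at least $\alpha$. Such sets $Z$ exist.*

*Proof.* The set $\{Z:w_Z\in\operatorname{Sol}(\mathcal B)\}$ is an analytic subset of WO, so Lemma 2.5 bounds its order types. Every countable ordinal embeds into $\mathbb Q$. □

## 6. Two examples.

*Example* 6.1. The counterexample of Sun, Li, and Yong [10] uses the system

$$dx=(u_1+u_2)\,dt+(u_1-u_2)\,dW .$$

The vectors $(1,1)$ and $(1,-1)$ are independent, so this system is wild by Proposition 4.4. The failure found there for the GRE is thus shared by every Riccati-type equation. In contrast, the scalar system $dx=(ax+bu)\,dt+(cx+\delta u)\,dW$ with $\delta\ne0$, used in [1, section 6], is tame by Theorem 3.3.

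*Example* 6.2. Consider

$$dx_1=u\,dt+\varepsilon x_2\,dW,\qquad dx_2=0 .$$

For $\varepsilon=0$ this system is wild by Proposition 4.4. We show that it is tame for every $\varepsilon\ne0$.

Let $\Phi_1,\Phi_2$ be the rows of $\Phi$ for a matrix pair from time $0$. Then $X_{22}=1$, and $\delta:=\det X=E|\Phi_1-X_{12}\Phi_2|^2$. By Itô's formula,

$$\dot\delta=\varepsilon^2+2E\big[\Psi(\Phi_1-X_{12}\Phi_2)'\big]\ge\varepsilon^2-2\sqrt{\delta\,E|\Psi|^2}\ge-\varepsilon^{-2}\delta\,E|\Psi|^2 .$$

Since $E|\Psi|^2$ is integrable, $\delta$ stays positive. So an arbitrarily small uncontrolled noise can make the regular GRE an exact criterion. Here (3.3) fails and there is no good vector. The hypotheses of Theorems 3.3 and 3.5 are therefore not necessary for an individual system to be tame.

## 7. Conclusion.

For almost every time-invariant system, the equation requested in [1] exists exactly when $n_u\le d$. In that case it is the GRE with a square-integrable gain. When $n_u>d$, no change of the equation or of its Borel side conditions gives an equivalence over smooth weights. The obstruction occurs even among problems whose value is given by a smooth solution of the GRE.

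We have not classified all systems in the exceptional null set of Theorem 4.5. Our construction also uses functions that vanish to infinite order, so it gives no negative result for real analytic or constant weights.
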